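# What Survival Kernets Learn: Accuracy Guarantees for Deep Kernels Trained with a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep kernel survival models predict with a weighted Kaplan–Meier estimator. The weights come from an embedding that is trained by a leave-one-out loss on minibatches. Existing theory assumes that this embedding is good, and measures error against the survival function given the embedding. We show what training itself guarantees, with error measured against the survival function given the raw features. Our results are in discrete time, assume no smoothness, and hold for every fixed batch size $b\ge3$. They cover near-minimizers of the population loss, and all of its local minimizers on spheres of suitably large radius and dimension.

For the standard hazard loss, we prove a guarantee for individual patients. Outside a set of small probability, the error at $x$ is $\widetilde O(N(x)^{-1/2})$, where $N(x)$ is the expected total kernel weight between $x$ and a minibatch. This loss can nevertheless discard prognostic information, at every batch size. A joint loss that also scores censoring cannot. It forces the clusters of a survival kernet to be homogeneous, it yields a universally consistent kernet, and it makes survival curves learnable from the embedding at a polynomial rate whose exponent is independent of dimension. The results for the joint loss also apply to deep neighborhood components analysis.

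## 1 Introduction

Survival analysis predicts the time until an event, such as death, from data in which some of the event times are censored. A natural way to predict for one patient is to find similar patients and compute their Kaplan–Meier curve (Beran, 1981). Deep kernel survival analysis learns the notion of similarity with a neural net (Chen, 2020). Survival kernets compress the learned embedding into clusters, each with a curve that a clinician can inspect (Chen, 2024). The approach also extends to competing risks (Shen and Chen, 2025).

These models are useful only if patients whom the kernel calls similar really have similar prognoses. No existing result says that training achieves this. The error bound of Chen (2024) treats the neural net as a black box, a limitation that Chen points out. The bound assumes that the survival and censoring distributions are Hölder continuous in the embedding, and its proof uses their conditional independence given the embedding. Its target is the survival function given the embedding, so it does not charge for information that the embedding throws away.

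The usual argument for likelihood training does not close this gap. A predictor built from the other $b-1$ points of a minibatch remains noisy however large the dataset is. The loss therefore rewards pooling dissimilar patients, and no formula for its minimizer is available.

We analyze the loss without finding its minimizer. Our tool is the *stationarity gap*, the rate at which one extra embedding coordinate could reduce the loss. We prove the following:

- **Training makes the gap small.** This holds at near-minimizers. It also holds at every local minimizer on a sphere of radius $r$ in $\mathbb R^d$ when $\log b\ll r^2\ll d$ (Theorem 1).
- **A small gap gives individual accuracy.** For the standard hazard loss, a total kernel weight of $N$ is worth about $N$ independent copies of the patient. The comparison loses a logarithmic factor and factors that depend on the time grid and the follow-up probability (Theorem 2).
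- **A joint loss gives sufficiency and consistency.** When the loss also scores censoring, clusters are homogeneous, and a survival kernet is consistent for the true survival function even with $b=3$ (Theorem 3 and Corollary 4). A different prediction rule avoids the curse of dimensionality in the embedding (Theorem 5).
- **The hazard loss does not give sufficiency.** For every $b$, there is a population in which survival depends on the features but every minimizer of the hazard loss is constant (Theorem 6).

Table 1 compares our results with the closest guarantees for deep survival models.

**Table 1.** Guarantees for deep survival models. Local minima are those of the population loss in function space.

| Result | Covers training of the net | Fixed batch size | Local minima | No proportional hazards | Optimal rate (up to logs) |
|---|---|---|---|---|---|
| Deep Cox (Zhong et al., 2022) | yes | no | no | no | yes |
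| Minibatch deep Cox (Zeng et al., 2024) | yes | yes | no | no | yes |
| Survival kernets (Chen, 2024) | no | n/a | n/a | yes | given a smooth embedding |
| This paper | yes | yes | yes | yes | not claimed |

For the Cox model, the true risk function minimizes the minibatch loss at every batch size (Zeng et al., 2024). In contrastive learning, Oko et al. (2025) and Lin and Mei (2025) bound the information lost by an encoder using its excess loss over an explicit optimal score. Both analyses start from a known optimum, which we lack. Geometric results for supervised contrastive losses, such as those of Graf et al. (2021), give each input a fixed label. Here the outcome is random given the input.

Our proofs borrow three ideas. Testing optimality with an extra coordinate comes from low-rank semidefinite programming (Burer and Monteiro, 2003; Journée et al., 2010). Averaging the Hessian over embedding directions comes from Mei et al. (2017). Theorem 5 uses the boosting argument behind regularity lemmas and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Jung et al., 2021). Błasiok et al. (2024) similarly derive statistical properties from the failure of a slightly larger network to lower a loss.

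## 2 Background

**Model.** We use a grid of $m$ times, as is common when these models are trained. The feature vector $X$ lies in a Euclidean space $\mathcal X$. The survival time $T\in\{1,\dots,m+1\}$ and the censoring time $C\in\{1,\dots,m\}$ are independent given $X$. We observe the *outcome* $O=(Y,D)$, where $Y=\min\{T,C\}$ and $D=\mathbf 1\{T\le C\}$. There are $2m$ possible outcomes, and $p(x)=(p_o(x))_o$ denotes their distribution given $X=x$. Primes denote independent copies.

**Prediction task.** Let $\pi_\ell(x)=\mathbb P(Y\ge\ell\mid X=x)$ be the probability of being at risk at time $\ell$. The hazard and survival functions are

$$h_\ell(x)=\frac{p_{(\ell,1)}(x)}{\pi_\ell(x)},\qquad S(t|x)=\mathbb P(T>t\mid X=x)=\prod_{\ell\le t}(1-h_\ell(x)).\tag{2.1}$$

We measure error by $\|\widehat S(\cdot|x)-S(\cdot|x)\|_\infty$, the maximum over $t\le m$.

**Kernel estimators.** An *embedding* is a measurable map $\phi$ from $\mathcal X$ to the sphere of radius $r\ge1$ in $\mathbb R^d$. The experiments of Chen (2024) also use a sphere. We write $Z=\phi(X)$ and

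$$K(x,x')=\exp\big(-\tfrac12\|\phi(x)-\phi(x')\|^2\big)=e^{-r^2}e^{\langle\phi(x),\phi(x')\rangle}.$$

Given training data $(X_j,O_j)_{j\le n}$, the *kernel Kaplan–Meier estimator* $\widehat S_{\rm ker}$ uses the hazards

$$\widehat h_\ell(x)=\frac{\sum_jK(x,X_j)\mathbf 1\{O_j=(\ell,1)\}}{\sum_jK(x,X_j)\mathbf 1\{Y_j\ge\ell\}},$$

with $0/0=0$.

**Survival kernets.** Scan the training embeddings in order. Keep a point as an *exemplar* if it is farther than $\varepsilon$ from all earlier exemplars. Assign each training or test point to its nearest exemplar, breaking ties in favor of the earliest. The estimator $\widehat S_{\rm net}(\cdot|x)$ is the Kaplan–Meier curve of the training points in the cluster of $x$. This is a survival kernet with hard assignment, and its curves are the cluster curves that Chen (2024) uses for interpretation.

**Deep kernel survival analysis.** Fix $b\ge3$ and put $k=b-1$. A minibatch consists of i.i.d. points $(X_j,O_j)$, $j=0,\dots,k$, of which point $0$ is left out. Let $s_j=\langle\phi(X_0),\phi(X_j)\rangle$. For $J\subseteq I\subseteq\{1,\dots,k\}$, define

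$$f_{I,J}(s)=-\log\frac{\sum_{j\in J}e^{s_j}}{\sum_{j\in I}e^{s_j}}\quad\text{if }J\neq\emptyset,\qquad f_{I,\emptyset}=0.$$

The second convention omits terms that would be infinite or undefined whatever $\phi$ is. We study two losses.

- The **hazard loss** is $F(s)=\frac1m\sum_{\ell\le Y_0}f_{I_\ell,J_\ell}(s)$. Here $I_\ell=\{j\ge1:Y_j\ge\ell\}$. The set $J_\ell$ consists of the members of $I_\ell$ whose *status* at time $\ell$ (dies or does not die) equals that of point $0$. Apart from the factor $1/m$, this is the leave-one-out negative log likelihood of Chen (2020, 2024).
- The **joint loss** is $F(s)=f_{\{1,\dots,k\},J}(s)$, where $J=\{j\ge1:O_j=O_0\}$. When $J\neq\emptyset$, the chain rule writes it as the negative log likelihood of the death hazards plus that of the censoring hazards. It is also the logarithmic loss of neighborhood components analysis (Goldberger et al., 2004), or soft nearest neighbor loss (Frosst et al., 2019), with label $O$.

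In both cases, the population loss is $L(\phi)=\mathbb EF(s)$. We let $L^*$ be its infimum over all embeddings, radii and dimensions. For $b=2$ both losses vanish identically, so $b\ge3$ is necessary for any learning.

## 3 Accuracy Guarantees for Trained Kernels

**Sample splitting.** As in the theory of Chen (2024), the embedding is learned from pre-training data that are independent of the $n$ training points. We condition on the embedding unless stated otherwise. All proofs are in Appendix A.

### 3.1 The Stationarity Gap

Define the *attraction* between two feature vectors by

$$A(x,x')=-k\,\mathbb E[\partial_1F(s)\mid X_0=x,\ X_1=x'].$$

It is positive if giving $x'$ more weight in the prediction for $x$ would lower the loss. The *stationarity gap* is

$$\Gamma(\phi)=\sup_{u:\mathcal X\to[-1,1]}\mathbb E[A(X,X')u(X)u(X')]\ \ge0,\tag{3.1}$$

where $u$ ranges over measurable functions. The expectation in (3.1) is the rate at which the loss falls, at $t=0$, when the coordinate $\sqrt t\,u$ is appended to $\phi$.

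For a measurable $v:\mathcal X\to\mathbb R^d$ with $\|v(x)\|\le1$, let $\phi_{t,v}=r(\phi+tv)/\|\phi+tv\|$. We call $\phi$ *$\eta$-stable* if $\frac{d^2}{dt^2}L(\phi_{t,v})\big|_{t=0}\ge-\eta$ for every such $v$. Every local minimizer of $L$ in the supremum norm is $0$-stable.

**Assumption $\mathbf A^{\rm technical}$.** *The distribution of $X$ has no atoms.*

This can always be arranged by appending an independent uniform feature.

**Theorem 1.** *Suppose that $\mathbf A^{\rm technical}$ holds, and consider either loss.*

*(a) Every embedding satisfies $\Gamma(\phi)\le\sqrt{2(L(\phi)-L^*)}$.*

*(b) Every $\eta$-stable embedding satisfies*

$$\Gamma(\phi)\le\frac\eta2+\frac{\log b}{r^2}+\frac{6r^2}{d}.$$

With $r^2=\sqrt d$, every local minimizer has gap at most $(6+\log b)/\sqrt d$, for every data distribution.

### 3.2 Theoretical Guarantee for Individual Patients

We use the standard follow-up condition.

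**Assumption $\mathbf A^{\rm survival}$.** *There is $\theta>0$ such that $\pi_m(x)\ge\theta$ for all $x$.*

The *kernel mass* at $x$ is

$$N(x)=(b-2)\,\mathbb EK(x,X).$$

It can be estimated from feature vectors alone. Partition $[0,1]^m$ into cubes of side $1/b$, and let $\Psi$ be the number of cubes that contain a hazard vector $(h_1(x),\dots,h_m(x))$. We always have $\Psi\le b^m$. The number is smaller when the hazards form a low-dimensional family, and it does not depend on $\phi$.

**Theorem 2.** *Suppose that $\mathbf A^{\rm survival}$ holds, and let $\Gamma$ be the gap of the hazard loss. Let $n\ge b$, $\delta\in(0,1)$ and $\Lambda=\log(b^2\Psi/\delta^2)$. For every embedding $\phi$, there is a set $U\subseteq\mathcal X$ with*

$$\mathbb P(X\in U)\le\delta+\sqrt{b\,\Psi\,\Gamma(\phi)}$$

*such that, for every $x\notin U$,*

$$\mathbb E\,\|\widehat S_{\rm ker}(\cdot|x)-S(\cdot|x)\|_\infty\le\frac{10}{\theta^2}\sqrt{\frac{m+\Lambda}{N(x)}}.$$

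For an arbitrary kernel, a large kernel mass implies only a small variance. Theorem 2 says that for a trained kernel it also implies a small bias. The rate $N(x)^{-1/2}$ is that of a Kaplan–Meier curve computed from $N(x)$ patients who all have feature vector $x$. The bound involves no Hölder constant, no intrinsic dimension of the embedding, and no regularity of censoring.

A zero gap is compatible with a large kernel mass. Take $m=1$, $X$ uniform on $[-1,1]$, $\sigma=\operatorname{sign}X$, and $h_1=\frac12+\Delta\sigma$ with $0<\Delta<\frac12$. The loss of $\phi=(1,\sqrt t\,\sigma)$ tends to infinity with $t$, so some $t\ge0$ minimizes it. At that $t$, symmetry and $\mathbb EA=0$ give $A=a\sigma\sigma'$, and minimality gives $a\le0$. Hence $\Gamma=0$, while $N(x)\ge(b-2)/2$.

### 3.3 Theoretical Guarantee for Clusters and Survival Kernets

Since $N(x)\le b$, the bound in Theorem 2 does not vanish at a fixed batch size. For the joint loss we can remove this floor. Below, $C_0$ denotes constants that depend only on $b$, $m$ and $\theta$.

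**Assumption $\mathbf A^{\rm overlap}$.** *There is $\theta>0$ such that $p_o(x)\ge\theta$ for all $o$ and $x$.*

**Theorem 3.** *Suppose that $\mathbf A^{\rm overlap}$ holds. Let $\phi$ be any embedding, and let $\Gamma$ be the gap of the joint loss.*

*(a) (Clusters are homogeneous.) Fix a finite set of exemplars on the sphere, and let $\bar Z$ be the exemplar to which $Z$ is assigned. With $\gamma=\theta^{b-2}/(4m^216^m)$,*

$$\mathbb E\big\|p(X)-\mathbb E[p(X)\mid\bar Z]\big\|_1\le\sqrt{\Gamma(\phi)/\gamma}+\frac{9r}{\gamma}\,\mathbb E\|Z-\bar Z\|.$$

*(b) (Kernet accuracy.) For $n\ge2$, $\varepsilon>0$ and an independent test point $X$,*

$$\mathbb E\,\|\widehat S_{\rm net}(\cdot|X)-S(\cdot|X)\|_\infty\le C_0\bigg(\sqrt{\Gamma(\phi)}+r\varepsilon+r\sqrt{\frac{(1+2r/\varepsilon)^d\log n}{n}}\bigg).$$

Part (a) derives an averaged Lipschitz property from training, where earlier theory assumes smoothness. If $\Gamma(\phi)=0$, refining the exemplars shows that $p(X)$ is a function of $\phi(X)$. The conditional laws of $T$ and $C$ are then functions of $\phi(X)$ as well. So the embedding is a sufficient statistic, and $T$ and $C$ are independent given it.

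Assumption $\mathbf A^{\rm overlap}$ can be enforced by the learner. During pre-training only, replace each outcome by a uniformly random one with probability $1/2$. All outcome probabilities become at least $1/(4m)$, and the left side of (a) is exactly halved. With $\Gamma$ computed from the randomized outcomes, part (b) and the next corollary then hold with $\mathbf A^{\rm survival}$ in place of $\mathbf A^{\rm overlap}$.

We now include pre-training in the guarantee. Consider all ReLU nets with rational weights whose outputs are normalized to a sphere with integer $r^2$, with a zero output sent to a fixed point. Let $\Phi_1\subseteq\Phi_2\subseteq\cdots$ be finite sets that exhaust this countable family. Let $r_n$ and $d_n$ be the largest radius and dimension in $\Phi_n$. Let the sets grow slowly enough, and choose $\varepsilon_n$, so that

$$\frac{r_n^4\log(2|\Phi_n|)}{n}\to0,\qquad r_n\varepsilon_n\to0,\qquad\frac{r_n^2(1+2r_n/\varepsilon_n)^{d_n}\log n}{n}\to0.\tag{3.2}$$

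These choices do not depend on the data distribution.

**Corollary 4 (Universal consistency).** *Fix $b\ge3$. Let $\widehat\phi\in\Phi_n$ minimize the joint loss averaged over all ordered minibatches of $n$ pre-training points. Build $\widehat S_{\rm net}$ from $\widehat\phi$, $\varepsilon_n$ and $n$ training points. For every distribution satisfying $\mathbf A^{\rm technical}$ and $\mathbf A^{\rm overlap}$,*

$$\mathbb E\,\|\widehat S_{\rm net}(\cdot|X)-S(\cdot|X)\|_\infty\to0.$$

Sufficiency alone is a weak property, since every injective map has it. Also, the last term of Theorem 3(b) is exponential in $d$. The next result shows that a trained embedding makes the remaining problem statistically easy.

**Theorem 5.** *Under the conditions of Theorem 3, there is an estimator $\widehat S$, which sees feature vectors only through $\phi$ and does not depend on the data distribution, such that*

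$$\mathbb E\,\|\widehat S(\cdot|X)-S(\cdot|X)\|_\infty^2\le C_0\bigg(\sqrt{\Gamma(\phi)}+\Big(\frac{d\log n}{n}\Big)^{1/5}\bigg).$$

For comparison, the optimal squared error for an arbitrary $\alpha$-Hölder embedding of intrinsic dimension $d'$ is of order $n^{-2\alpha/(2\alpha+d')}$ (Chen, 2024). Under $\mathbf A^{\rm technical}$, take $r^2=\sqrt d$ and $d\approx n^{4/9}$. Theorems 1(b) and 5 then give squared error $\widetilde O(n^{-1/9})$ at every local minimizer, however irregular the map $x\mapsto p(x)$ is.

The proofs of Theorems 3 and 5 first estimate $p(x)$, and only then use the survival structure. They therefore give the same conclusions for class probabilities in deep neighborhood components analysis with any finite label set.

**High-level proof overview.** Consider the joint loss, and a minibatch that contains a twin of the left-out patient $x$. Let $R_o$ be the total kernel weight of the other $b-2$ points with outcome $o$. Put $R=\sum_oR_o$ and $\widehat p_o=(1+R_o)/(2m+R)$. Differentiating the loss gives

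$$\frac{A(x,x)}{k}\ge\mathbb E\bigg[\sum_o\frac{p_o(x)^2}{1+R_o}-\frac1{1+R}\bigg]=\mathbb E\bigg[\frac{1}{2m+R}\Big(\chi^2(p(x)\,\|\,\widehat p)-\frac{2m-1}{1+R}\Big)\bigg].$$

So twins attract whenever the prediction error exceeds the sampling error of $R$ copies of the patient. If this happens for many patients, an extra coordinate that groups them by their hazards lowers the loss. This is the idea behind Theorem 2. Positive definiteness of $K$ ensures that these patients put enough weight on one another.

For Theorems 3 and 5, we choose an extra coordinate that is nearly uncorrelated with the current geometry. The cost of added variance then cancels. What remains is a positive quadratic form in the part of $p(X)$ that the embedding has missed. Its coefficients have a lower bound that does not depend on $\phi$, $r$ or $d$ (Lemma 7), which is what allows us to combine it with Theorem 1.

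## 4 The Hazard Loss Can Discard Prognostic Information

Under conditionally independent censoring, one normally drops the censoring factor from the likelihood. For a leave-one-out minibatch loss, doing so has a cost.

**Theorem 6.** *For every $b\ge3$, there is a distribution with $m=2$ that satisfies $\mathbf A^{\rm technical}$ and $\mathbf A^{\rm overlap}$ with $\theta=1/16$, and that has the following properties.*

*(a) The survival probability $S(1|X)$ takes two distinct values, each with probability $1/2$.*

*(b) For every $r$ and $d$, the minimizers of the hazard loss are exactly the almost surely constant embeddings.*

After such an embedding, no bandwidth, clustering or summary fine-tuning can separate the two prognostic groups. Hence Theorems 3 and 5 are false for the hazard loss. The difference between the groups shrinks as $b$ grows, as Theorem 2 requires.

## 5 Discussion

Minibatch leave-one-out training enforces much of the regularity that the theory of kernel survival analysis has assumed. Our analysis has several limitations.

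**The meaning of a small gap.** Theorem 1(b) concerns the population loss in function space. A local minimum in the weights of a small network need not be stable in our sense, and Corollary 4 assumes empirical risk minimization. Fitting $u$ in (3.1) and evaluating it on held-out data can reveal a large gap. It cannot certify a small one without restrictions on $u$.

**Kernel mass.** Theorem 2 does not promise that $N(x)$ is large. It turns the observed value of $N(x)$ into an error bound.

**Constants and rates.** The constant $1/\gamma$ is exponential in $b$ and $m$, and $\Psi$ can be as large as $b^m$. The bounds are therefore not numerically informative at the sizes used in practice. We do not claim that the exponent in Theorem 5 is optimal or that its estimator can be computed efficiently.

**Other parts of the pipeline.** We have not treated continuous time, summary fine-tuning, or reuse of the pre-training data. We have also not treated the ranking loss, which carries most of the weight in the experiments of Chen (2024). Whether the joint loss improves on the hazard loss for real datasets remains to be tested.

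## Appendix A. Proofs

### A.1 Preliminaries

For nonempty $J$, let $w^J$ be the probability vector proportional to $e^{s_j}$ on $J$ and zero elsewhere. Let $\operatorname{osc}(\alpha)=\max_j\alpha_j-\min_j\alpha_j$. The function $f=f_{I,J}$ has gradient $w^I-w^J$, and $\alpha^\top\nabla^2f\,\alpha=\operatorname{Var}_{w^I}(\alpha)-\operatorname{Var}_{w^J}(\alpha)$. Hence

$$|\nabla f\cdot\alpha|\le\operatorname{osc}(\alpha),\qquad\alpha^\top\nabla^2f\,\alpha\le\sum_jw_j^I\alpha_j^2,\qquad\nabla f(s)\cdot s\ge-\log b.\tag{A.1}$$

For the last inequality, $w^I\cdot s$ equals $\log\sum_{j\in I}e^{s_j}$ minus the entropy of $w^I$. It is therefore at least $\max_{j\in I}s_j-\log b\ge w^J\cdot s-\log b$.

Each loss $F$ is a nonnegative combination of such functions, with coefficients summing to at most $1$. For bounded $g$, exchangeability gives

$$\mathbb E\sum_{j=1}^k\partial_jF(s)\,g(X_0,X_j)=-\mathbb E[A(X,X')g(X,X')].\tag{A.2}$$

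If $S$ and $S^\circ$ have hazards $h$ and $h^\circ$, telescoping the products gives

$$\|S-S^\circ\|_\infty\le\sum_\ell S^\circ(\ell-1)|h_\ell-h^\circ_\ell|,\qquad\sum_\ell S^\circ(\ell-1)h^\circ_\ell\le1.\tag{A.3}$$

For any nonnegative vector $q$ indexed by outcomes, let $\pi^q$, $h^q$ and $S^q$ be obtained from $q$ as in (2.1), with $0/0=0$. Then $\pi_\ell(h^q_\ell-h_\ell)=h_\ell^q(\pi_\ell-\pi_\ell^q)+q_{(\ell,1)}-p_{(\ell,1)}$. So if $\pi_m\ge\theta$,

$$\|S^q-S\|_\infty\le\frac{2m}{\theta}\|q-p\|_1.\tag{A.4}$$

### A.2 Proof of Theorem 1

Lyapunov's convexity theorem states the following. On a nonatomic probability space, given a function $u$ with values in $[-1,1]$ and finitely many integrable functions, some $\{\pm1\}$-valued function has the same integrals against them as $u$. The bounded kernel $A$ is an $L^2$ limit of finite sums of products. So the supremum in (3.1) is unchanged if $u$ is restricted to take values in $\{\pm1\}$. Fix such a $u$, and put $a=\mathbb E[A(X,X')u(X)u(X')]$. We may assume $a\ge0$.

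**Part (a).** The map $(\phi,\sqrt t\,u)$ is an embedding with squared radius $r^2+t$. It adds $t\,u(X_0)u(X_j)$ to $s_j$. By (A.1), (A.2) and Taylor's theorem, $L^*\le L(\phi)-ta+t^2/2$. Take $t=a$.

**Part (b).** We sum the stability condition over $v=ue_i$, where $e_1,\dots,e_d$ is the standard basis. Dots denote derivatives at $t=0$, and $P_z=\mathrm{Id}-zz^\top/r^2$. For $z=\phi(x)$,

$$\dot z=P_zv,\qquad\ddot z=-\frac{2\langle z,v\rangle v+\|v\|^2z}{r^2}+\frac{3\langle z,v\rangle^2z}{r^4}.$$

Summing over $i$ gives $\sum_i\ddot z=-(d-1)z/r^2$. Also, $\operatorname{tr}(P_zP_{z'})=d-2+\langle z,z'\rangle^2/r^4$. Writing $u_j=u(X_j)$ and $Z_j=\phi(X_j)$, we obtain

$$\sum_i\ddot s_j=-\frac{2(d-1)}{r^2}s_j+2d\,u_0u_j+\alpha_j,\qquad\text{where }|\alpha_j|\le4,$$

$$\sum_i\dot s_j^{\,2}=\|u_0P_{Z_0}Z_j+u_jP_{Z_j}Z_0\|^2\le4r^2.$$

Each second derivative of $L$ equals $\mathbb E[\nabla F\cdot\ddot s+\dot s^\top\nabla^2F\,\dot s]$. By (A.1) and (A.2),

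$$-d\eta\le\frac{2d\log b}{r^2}-2da+8+4r^2.$$

Dividing by $2d$ and using $r\ge1$ finishes the proof. ∎

### A.3 Proof of Theorem 2

**A lower bound on the attraction.** Fix $x$ and $x'$, and write $K=K(x,x')$ and $N=N(x)$. In this step, unprimed quantities are evaluated at $x$ and primed ones at $x'$.

Fix a time $\ell$. Among points $2,\dots,k$ that are at risk at time $\ell$, let $R^1$ and $R^0$ be the sums of $K(x,X_j)$ over those who die and do not die at that time. Put $R=R^0+R^1$ and

$$N_\ell=\mathbb ER\in[\theta N,N],\qquad\bar h_\ell=\frac{\mathbb ER^1}{N_\ell},\qquad\tilde h_\ell=\frac{1+\mathbb ER^1}{2+N_\ell},\qquad\chi_\ell^2=\frac{(h_\ell-\tilde h_\ell)^2}{\tilde h_\ell(1-\tilde h_\ell)}.$$

We have $-\partial_1f_{I,J}\ge\mathbf 1\{1\in J\}w_1^J-w_1^I$ whenever $1\in I$, including when $J$ is empty. The derivative vanishes when $1\notin I$. Therefore $\frac mkA(x,x')\ge\sum_\ell\pi_\ell\pi'_\ell E_\ell$, where

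$$E_\ell=\mathbb E\bigg[\frac{Kh_\ell h'_\ell}{K+R^1}+\frac{K(1-h_\ell)(1-h'_\ell)}{K+R^0}-\frac K{K+R}\bigg].$$

By $K\le1$ and Jensen's inequality, the first two terms contribute at least

$$\frac{K}{N_\ell+2}\bigg(\frac{h_\ell h'_\ell}{\tilde h_\ell}+\frac{(1-h_\ell)(1-h'_\ell)}{1-\tilde h_\ell}\bigg)=\frac K{N_\ell+2}\bigg(1+\frac{(h_\ell-\tilde h_\ell)(h'_\ell-\tilde h_\ell)}{\tilde h_\ell(1-\tilde h_\ell)}\bigg).$$

For the third term, put $y=R/N_\ell-1$. The polynomial $1-y+2y^2$ is positive, and it is at least $1/(1+y)$ when $y\ge-1/2$. Since $R$ is a sum of independent variables in $[0,1]$, we have $\mathbb Ey^2\le1/N_\ell$. Chernoff's bound gives $\mathbb P(y<-1/2)\le e^{-N_\ell/8}$. Thus

$$\mathbb E\frac K{K+R}\le K\Big(\frac1{N_\ell}+\frac2{N_\ell^2}\Big)+e^{-N_\ell/8}.$$

Suppose that the hazard vectors of $x$ and $x'$ lie in the same cube, so that $|h_\ell-h'_\ell|\le1/b\le1/N_\ell$. We use three elementary bounds:

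$$2(h_\ell-\tilde h_\ell)(h'_\ell-\tilde h_\ell)\ge(h_\ell-\tilde h_\ell)^2-(h_\ell-h'_\ell)^2,$$

$$(N_\ell+2)\tilde h_\ell(1-\tilde h_\ell)\ge\frac12,\qquad\frac1{N_\ell}-\frac1{N_\ell+2}\le\frac2{N_\ell^2}.$$

They give

$$E_\ell\ge K\Big(\frac{\chi_\ell^2}{2(N_\ell+2)}-\frac5{N_\ell^2}\Big)-e^{-N_\ell/8}.$$

Let $\chi^2(x)=\sum_\ell\chi_\ell^2$. Since $\theta^2\le\pi_\ell\pi'_\ell\le1$, we conclude that when $N\ge2$,

$$\frac{A(x,x')}k\ge K\Big(\frac{\theta^2\chi^2(x)}{4mN}-\frac5{\theta^2N^2}\Big)-e^{-\theta N/8}.\tag{A.5}$$

**The exceptional set.** Define

$$U=\Big\{x:\ N(x)\ge\frac{8\Lambda}\theta\ \text{ and }\ \chi^2(x)>\frac{24m}{\theta^4N(x)}\Big\}.$$

Split $U$ into sets $U_1,\dots,U_\Psi$, some possibly empty, according to the cube that contains the hazard vector. For $x,x'\in U_c$, (A.5) gives $A(x,x')/k\ge K(x,x')/N(x)^2-e^{-\Lambda}$.

Use $u=\sum_c\xi_c\mathbf 1_{U_c}$ in (3.1), and average over independent uniform signs $\xi_c$. This gives

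$$\frac\Gamma k+e^{-\Lambda}\ge\sum_c\mathbb E\frac{\mathbf 1_{U_c}(X)\mathbf 1_{U_c}(X')K(X,X')}{N(X)^2}\ge\sum_c\mathbb E\frac{\mathbf 1_{U_c}(X)\mathbf 1_{U_c}(X')K(X,X')}{N(X)N(X')}.$$

The second step symmetrizes in $X,X'$ and applies the inequality of arithmetic and geometric means.

The Gaussian kernel can be written as $K(x,x')=\langle\psi(x),\psi(x')\rangle$, with unit vectors $\psi(x)$ in a Hilbert space. Let $v_c=\mathbb E[\mathbf 1_{U_c}(X)\psi(X)/N(X)]$. The last sum equals

$$\sum_c\|v_c\|^2\ge\frac1\Psi\Big\|\sum_cv_c\Big\|^2\ge\frac1\Psi\Big\langle\sum_cv_c,\ \mathbb E\psi(X)\Big\rangle^2=\frac{\mathbb P(X\in U)^2}{\Psi(b-2)^2}.$$

Hence $\mathbb P(X\in U)^2\le b\Psi\Gamma+\delta^2$.

**The error outside $U$.** If $N<8\Lambda/\theta$, the claimed bound exceeds $1$. Otherwise $\chi^2(x)\le24m/(\theta^4N)$. Let $\tilde S$ and $\bar S$ have hazards $\tilde h$ and $\bar h$. By (A.3) and Cauchy–Schwarz,

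$$\|S-\tilde S\|_\infty\le\chi(x)\le5\theta^{-2}\sqrt{m/N}.$$

Since $|\tilde h_\ell-\bar h_\ell|\le1/N_\ell$, we also have

$$\|\tilde S-\bar S\|_\infty\le\min\{1,m/(\theta N)\}\le\theta^{-2}\sqrt{m/N}.$$

Finally, put $N^*=n\,\mathbb EK(x,X)\ge N$. Write $\widehat h_\ell=\widehat R^1_\ell/\widehat R_\ell$, with numerator and denominator as in Section 2. Except with probability at most $e^{-\theta N^*/8}$, we have $\widehat R_\ell\ge\widehat R_m\ge\theta N^*/2$ for all $\ell$. The sum $\widehat R^1_\ell-\bar h_\ell\widehat R_\ell$ has mean zero. Because $K^2\le K$, its variance is at most $N^*\bar h_\ell$. By (A.3) and Cauchy–Schwarz,

$$\mathbb E\|\widehat S_{\rm ker}-\bar S\|_\infty\le\frac2{\theta\sqrt{N^*}}\sum_\ell\bar S(\ell-1)\sqrt{\bar h_\ell}+e^{-\theta N^*/8}\le\frac4\theta\sqrt{\frac mN}.$$

Adding the three bounds proves the theorem. ∎

### A.4 The Attraction of the Joint Loss

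For $z,z'$ in the closed ball of radius $r$, let $s=(\langle z,z'\rangle,\langle z,Z_2\rangle,\dots,\langle z,Z_k\rangle)$. Put $w=w^{\{1,\dots,k\}}$ and $J_o=\{j\ge2:O_j=o\}$. Taking expectations over points $2,\dots,k$, define

$$\kappa_o(z,z')=\mathbb E\big[w_1^{J_o\cup\{1\}}-w_1\mathbf 1\{J_o=\emptyset\}\big],\qquad\lambda_o(z,z')=\mathbb E\big[w_1\mathbf 1\{J_o\ne\emptyset\}\big].$$

Let $M(z,z')$ be the matrix with entries $M_{oo'}=\mathbf 1\{o=o'\}\kappa_o-\lambda_o$.

**Lemma 7.** *Suppose that $\mathbf A^{\rm overlap}$ holds.*

*(a) $A(x,x')=k\,p(x)^\top M(\phi(x),\phi(x'))\,p(x')$.*

*(b) $\kappa_o(z,z')\ge\theta^{b-2}$ for all $o$, $z$ and $z'$.*

*(c) Each entry of $M$ is $r$-Lipschitz in each argument. Its mixed second derivative, along unit directions in $z$ and in $z'$, is at most $5r^2$ in absolute value.*

*Proof.* (a) Suppose that $O_0=o$. If $O_1=o$, then $-\partial_1F=w_1^{J_o\cup\{1\}}-w_1$. Otherwise $-\partial_1F=-w_1\mathbf 1\{J_o\ne\emptyset\}$. The expectations of these two quantities are $\kappa_o-\lambda_o$ and $-\lambda_o$.

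(b) The integrand of $\kappa_o$ is at least $w_1$ if $J_o\ne\emptyset$, and it equals $1-w_1$ if $J_o=\emptyset$. Condition on $X_2,\dots,X_k$, which fixes $w_1$. Each of the two events has conditional probability at least $\theta^{b-2}$. So the conditional expectation is at least $\theta^{b-2}(w_1+1-w_1)$.

(c) Consider the first coordinate of any $w^J$ with $1\in J$, as a function of $s$. Bars denote means under $w^J$. Its derivative along $\alpha$ is $w_1^J(\alpha_1-\bar\alpha)$. Its second derivative along $\alpha$ and $\beta$ is $w_1^J[(\alpha_1-\bar\alpha)(\beta_1-\bar\beta)-\operatorname{Cov}_{w^J}(\alpha,\beta)]$. Since $|\alpha_1-\bar\alpha|\le2(1-w_1^J)\|\alpha\|_\infty$, these are bounded by $\frac12\|\alpha\|_\infty$ and $2\|\alpha\|_\infty\|\beta\|_\infty$.

By the proof of (a), each entry of $M$ is an average of signed sums of at most two such coordinates. Along unit directions, the first derivatives of $s$ in $z$ or $z'$ have supremum norm at most $r$. The mixed derivative of $s$ has supremum norm at most $1$. The chain rule gives the bounds $r$ and $4r^2+1\le5r^2$. ∎

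From now on, $u,p,\dots$ are evaluated at $X$, and $u',p',\dots$ at $X'$. By Lemma 7(a), every $u$ with values in $[-1,1]$ satisfies

$$\mathcal A(u):=\mathbb E[uu'\,p^\top M(Z,Z')\,p']\le\Gamma.\tag{A.6}$$

### A.5 Proof of Theorem 3

**Part (a).** Let $\bar p=\mathbb E[p\mid\bar Z]$, $g=p-\bar p$, $H=\mathbb E\|g\|_1$ and $\rho=\mathbb E\|Z-\bar Z\|$. Choose an outcome $o$ with $\mathbb E|g_o|\ge H/(2m)$, and set

$$u_0=\tfrac12\big(\operatorname{sign}g_o-\mathbb E[\operatorname{sign}g_o\mid\bar Z]\big),\qquad c=\mathbb E[u_0g\mid\bar Z].$$

The coordinates of $c$ sum to zero, and $c_o=\frac12\mathbb E[\,|g_o|\mid\bar Z]\ge0$. Counting zero as positive, $c$ has at most $2^{2m-1}$ possible sign patterns. So the indicator $a=a(\bar Z)$ of some pattern satisfies $\mathbb E[ac_o]\ge H/(2m4^m)$. Put $u=au_0$. Then $|u|\le1$ and $\mathbb E[u\mid\bar Z]=0$.

Substitute $p=\bar p+g$ and $p'=\bar p'+g'$ into $\mathcal A(u)$. This gives four terms.

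- *The $(\bar p,\bar p')$ term.* Since $\mathbb E[u\mid\bar Z]=0$, we may replace $M(Z,Z')$ by $M(Z,Z')-M(\bar Z,Z')-M(Z,\bar Z')+M(\bar Z,\bar Z')$. By Lemma 7(c), the term is at most $5r^2\rho^2$ in absolute value.
- *The two cross terms.* In the $(\bar p,g')$ term we may subtract $M(\bar Z,Z')$, and in the $(g,\bar p')$ term we may subtract $M(Z,\bar Z')$. Each is at most $r\rho H$ in absolute value.
- *The $(g,g')$ term.* Since $\|g\|_1\le2$, replacing $M(Z,Z')$ by $M(\bar Z,\bar Z')$ changes this term by at most $4r\rho H$.

After that replacement, the last term equals

$$\mathbb E[aa'\,c^\top M(\bar Z,\bar Z')\,c']=\mathbb E\Big[aa'\sum_ic_ic'_i\,\kappa_i(\bar Z,\bar Z')\Big]\ge\theta^{b-2}(\mathbb E[ac_o])^2\ge\gamma H^2.$$

The $\lambda_i$ disappear because the coordinates of $c'$ sum to zero. The first inequality uses Lemma 7(b) and the fact that $aa'c_ic'_i\ge0$ for every $i$.

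By (A.6), $\gamma H^2\le\Gamma+6r\rho H+5r^2\rho^2$. Hence

$$H\le\frac{6r\rho}\gamma+\sqrt{\frac{\Gamma+5r^2\rho^2}\gamma}\le\sqrt{\frac\Gamma\gamma}+\frac{9r\rho}\gamma.$$

**Part (b).** By comparing volumes, there are at most $V=(1+2r/\varepsilon)^d$ exemplars. We may assume $V\le n$, since the bound is otherwise trivial.

The probability that the $i$-th point becomes an exemplar is nonincreasing in $i$, and these probabilities sum to at most $V$. So a test point is farther than $\varepsilon$ from all exemplars with probability at most $V/n$. Therefore $\mathbb E\rho\le\varepsilon+2rV/n$.

Let $\widehat p$ be the empirical outcome distribution in the cluster of the test point, so that $\widehat S_{\rm net}=S^{\widehat p}$. Let $P(z,o)$ and $P_n(z,o)$ be the true and empirical probabilities of being assigned to exemplar $z$ and having outcome $o$. Given the training data,

$$\mathbb E_X\|\widehat p-\bar p\|_1\le2\sum_{z,o}|P_n(z,o)-P(z,o)|.$$

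The sum equals $(P_n-P)\zeta$ for a $\{\pm1\}$-valued function $\zeta$. This function is specified by at most $V$ training indices and by one sign for each pair $(z,o)$. There are at most $((n+1)4^m)^V$ such specifications.

Fix a specification, and condition on the training points that it names. These points contribute at most $2V/n$ to $(P_n-P)\zeta$. By Hoeffding's lemma, the other points contribute a centered sub-Gaussian variable with variance proxy at most $1/n$. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\|\widehat p-\bar p\|_1\le\frac{4V}n+2\sqrt{\frac{2V\log((n+1)4^m)}n}.$$

Apply part (a) conditionally on the training data, and then use the triangle inequality and (A.4). ∎

### A.6 Proof of Corollary 4

For $\phi\in\Phi_n$, the empirical loss is a U-statistic of order $b$ whose kernel takes values in $[0,2r_n^2+\log b]$. It is an average of means of $\lfloor n/b\rfloor$ independent terms (Hoeffding, 1963). So Hoeffding's lemma and the maximal inequality give

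$$\mathbb EL(\widehat\phi)\le\min_{\phi\in\Phi_n}L(\phi)+(2r_n^2+\log b)\sqrt{\frac{2\log(2|\Phi_n|)}{\lfloor n/b\rfloor}}.$$

Appending a constant coordinate does not change $L$, so we may restrict to integer $r^2$ in the definition of $L^*$. Rational ReLU nets are dense in $L^1(\mathbb P_X)$. Hence every such embedding is an almost sure limit of normalized nets. By bounded convergence, $\min_{\Phi_n}L\to L^*$.

Conditions (3.2) and Theorem 1(a) now give $\mathbb E\Gamma(\widehat\phi)\to0$. Apply Theorem 3(b) conditionally on $\widehat\phi$. ∎

### A.7 Proof of Theorem 5

Let $\delta=(d\log n/n)^{2/5}$. We may assume $\delta\le1$.

**Negligible functions.** Let $\mathcal G$ be the family of intersections of at most $b$ sets of the form $\{z:\langle v,z\rangle\ge t\}$. Call a bounded function $f(X)$ *$\delta$-negligible* if $|\mathbb E[f(X)\mathbf 1_G(Z)]|\le\delta$ for all $G\in\mathcal G$. Restricting to rational $v$ and $t$ does not change this notion, so all classes below can be taken to be countable.

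For independent standard Gumbel variables $\xi_j$ and $1\in J$,

$$w_1^J=\mathbb P(s_1+\xi_1\ge s_j+\xi_j\text{ for all }j\in J).$$

As a function of $z$ alone, or of $z'$ alone, $w_1^J$ is therefore a mixture of indicators of sets in $\mathcal G$. So for every $\delta$-negligible $f$ and every $z$,

$$|\mathbb E[f\kappa_i(Z,z)]|\le2\delta,\qquad|\mathbb E[f\kappa_i(z,Z)]|\le2\delta,\qquad|\mathbb E[f\lambda_i(z,Z)]|\le\delta.\tag{A.7}$$

**The estimator.** Fix an outcome $o$. A *state* is a map $y=(q,\tilde q):\mathbb R^d\to[0,1]^{2m}\times[0,1]^{2m}$. For a state, put $c=\tilde q-q_oq$. Let $a_\sigma$ be the indicator that $c$ has sign pattern $\sigma$, counting zero as positive.

A *step* selects a pattern $\sigma$, a multiplier $\mu\in\{1,q_o\}$, a coordinate $i$ of $y$, a set $G\in\mathcal G$, and a sign. It adds $\pm\delta a_\sigma\mu\mathbf 1_G$ to $y_i$ and clips the result to $[0,1]$.

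Let $\mathcal F_o$ be the class of functions $q_o$ that can be reached from $y=0$ in at most $2/\delta^2$ steps. Let $\widehat q_o\in\mathcal F_o$ be the least squares fit of $\mathbf 1\{O_j=o\}$ on $\phi(X_j)$. We do this for each $o$, and output $\widehat S(\cdot|x)=S^{\widehat q(\phi(x))}$.

**Approximation error.** Let $W=(p,\,p_op)$, so that $\|W\|^2\le2$. Suppose that some function $a_\sigma\mu(W_i-y_i)$ is not $\delta$-negligible. Then a suitable step lowers $\mathbb E\|W-y(Z)\|^2$ by more than $2\delta^2-\delta^2=\delta^2$. So within $2/\delta^2$ steps we reach a state in which all of these functions are $\delta$-negligible.

Fix that state and a pattern $\sigma$. Put $a=a_\sigma$ and $u=a(p_o-q_o)$. Both $u$ and $uq_o$ are $\delta$-negligible. For each outcome $i$, the function

$$up_i-ac_i=a(p_op_i-\tilde q_i)-aq_o(p_i-q_i)$$

is $2\delta$-negligible. Now write

$$\mathcal A(u)=\sum_i\mathbb E[(up_i)(u'p'_i)\kappa_i(Z,Z')]-\sum_i\mathbb E[up_i\,u'\lambda_i(Z,Z')].$$

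Integrating over $X'$ first and using (A.7), the second sum is at most $\delta$ in absolute value. In each of the $2m$ terms of the first sum, replace $up_i$ by $ac_i$, and then $u'p'_i$ by $a'c'_i$. All four factors are bounded by $1$, so by (A.7) each replacement costs at most $4\delta$. Since $aa'c_ic'_i\ge0$, Lemma 7(b) and (A.6) give

$$\theta^{b-2}(\mathbb E[ac_o])^2\le\Gamma+17m\delta.$$

Moreover,

$$\mathbb E[a(p_o-q_o)^2]=\mathbb E[up_o]-\mathbb E[uq_o]\le\mathbb E[ac_o]+3\delta.$$

Summing over the $4^m$ patterns gives $\mathbb E(p_o(X)-q_o(Z))^2\le C_0\sqrt{\Gamma+\delta}$.

**Estimation error.** We use the following standard consequence of Theorem 11.4 of Györfi et al. (2002). Suppose that the responses and the functions in a class take values in $[0,1]$, and that the class has at most $\mathcal N$ distinct restrictions to any $n$ points. Then the expected squared $L^2$ error of least squares is at most twice the smallest squared $L^2$ error in the class, plus an absolute constant times $(1+\log\mathcal N)/n$.

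Halfspaces have at most $(n+1)^{d+1}$ restrictions to $n$ points. On $n$ points, each step therefore has at most $16m4^m(n+1)^{b(d+1)}$ distinguishable choices. So $\log\mathcal N\le C_0\,\delta^{-2}d\log n$ for the class $\{q\circ\phi:q\in\mathcal F_o\}$. Hence

$$\mathbb E(\widehat q_o(Z)-p_o(X))^2\le C_0\Big(\sqrt\Gamma+\sqrt\delta+\frac{d\log n}{\delta^2n}\Big).$$

The last two terms both equal $(d\log n/n)^{1/5}$. Sum over $o$ and apply (A.4). ∎

### A.8 Proof of Theorem 6

**The distribution.** Let $X$ be uniform on $[-1,1]$, and let $\sigma=\operatorname{sign}X$. Set

$$\pi_1=1,\qquad\pi_2=\frac12+\frac\sigma8,\qquad p_{(\ell,1)}=\frac{\pi_\ell}4+\beta_\ell\sigma\quad(\ell=1,2).$$

These values determine all four outcome probabilities. Each is at least $1/16$ when $|\beta_1|,|\beta_2|\le1/32$. The distribution is generated by conditionally independent $T$ and $C$ with the corresponding hazards. Part (a) holds whenever $\beta_1\ne0$.

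**The attraction at a constant embedding.** The loss is invariant under adding a constant to all coordinates of $s$, so a constant embedding corresponds to $s=0$. Order the statuses as (dies, does not die), and put $\nu=(\frac14,\frac34)^\top$ and $e=(1,-1)^\top$.

Let $M_\ell$ be the $2\times2$ matrix of conditional expectations of $-\partial_1f_{I_\ell,J_\ell}(0)$, given that points $0$ and $1$ are at risk with specified statuses. The number $B$ of other points at risk is binomial with parameters $b-2$ and $\mathbb E\pi_\ell$. Their statuses are independent with law $\nu$. In particular, $M_\ell$ does not depend on $\beta_1$ or $\beta_2$. We have

$$A(x,x')=\frac k2\sum_{\ell=1}^2(\pi_\ell\nu+\beta_\ell\sigma e)^\top M_\ell\,(\pi'_\ell\nu+\beta_\ell\sigma'e).$$

If the status of point $1$ also has law $\nu$, the $B+1$ members of $I_\ell$ are exchangeable. Their partial derivatives sum to zero, so $M_\ell\nu=0$.

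Next, let $B_i$ be the number of the $B$ points that have status $i$. In row $i$ of $M_\ell$, the diagonal entry minus the off-diagonal entry equals

$$\mathbb E\Big[\frac1{B_i+1}-\frac{\mathbf 1\{B_i=0\}}{B+1}\Big]=\mathbb E\,\frac{1-(1-\nu_i)^B}{\nu_i(B+1)}.$$

Here we used the binomial identity $\mathbb E[1/(B_i+1)\mid B]=(1-(1-\nu_i)^{B+1})/(\nu_i(B+1))$. It follows that

$$\gamma_\ell:=\nu^\top M_\ell e=\mathbb E\,\frac{(1/4)^B-(3/4)^B}{B+1}<0,$$

and that

$$A(x,x')=\frac k2\sum_{\ell=1}^2\beta_\ell\sigma'\big(\pi_\ell\gamma_\ell+\beta_\ell\sigma\,e^\top M_\ell e\big).$$

Choose $\beta_2=\tau>0$ and $\beta_1=-\tau\gamma_2/(2\gamma_1)\ne0$. The coefficient of $\sigma'$ then vanishes, and the coefficient of $\sigma\sigma'$ is $k\tau\gamma_2/16+O(\tau^2)$. So for small $\tau$,

$$A(x,x')=-a\,\sigma\sigma'\qquad\text{for some }a>0.\tag{A.8}$$

**A global lower bound.** Let $\bar F(s)$ be the expectation of $F(s)$ over the outcomes, for a fixed vector $s$ and fixed signs $\sigma_0,\dots,\sigma_k$. Put $\omega(s)=\min\{\operatorname{osc}(s),\operatorname{osc}(s)^2\}$. We claim that there is $c>0$, depending only on $b$, such that for all small $\tau$, all signs and all $s$,

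$$\bar F(s)-\bar F(0)-\nabla\bar F(0)\cdot s\ge c\,\omega(s).\tag{A.9}$$

First take $\tau=0$, so that every hazard equals $1/4$. Given $I_\ell$, the status of point $0$, and $|J_\ell|$, the set $J_\ell$ is a uniformly random subset of $I_\ell$ of that size. The conditional mean of $f_{I_\ell,J_\ell}$ then has zero gradient at $0$, by symmetry and shift invariance. It is minimized at $0$, by Jensen's inequality.

The case $\ell=1$, $|J_1|=1$ has positive probability. Let $y$ be $s$ minus its average. In this case the conditional mean exceeds its value at $0$ by

$$\log\Big(\frac1k\sum_je^{y_j}\Big)\ge\max\Big\{\log\Big(1+\frac{\operatorname{osc}(s)^2}{2k^3}\Big),\ \frac{\operatorname{osc}(s)}k-\log k\Big\}.$$

This uses $\max_jy_j\ge\operatorname{osc}(s)/k$ and $e^t\ge1+t+\frac12\max\{t,0\}^2$. The right side is at least a positive multiple of $\omega(s)$, which proves (A.9) for $\tau=0$.

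By the derivative formulas in Appendix A.1, every $f=f_{I,J}$ satisfies $|f(s)-f(0)-\nabla f(0)\cdot s|\le2\omega(s)$. Passing from $\tau=0$ to $\tau>0$ changes the finitely many outcome probabilities by $O(\tau)$. It therefore changes the left side of (A.9) by $O(\tau)\,\omega(s)$, uniformly in $s$. After halving $c$, the claim follows.

**Completing the proof.** Let $\phi_0$ be a constant embedding, and let $\phi$ be any embedding. By (A.9), (A.2) and (A.8),

$$L(\phi)-L(\phi_0)\ge c\,\mathbb E\omega(s)+a\,\mathbb E[\sigma\sigma'\langle Z,Z'\rangle]=c\,\mathbb E\omega(s)+a\|\mathbb E[\sigma Z]\|^2\ge0.$$

If $L(\phi)=L(\phi_0)$, then $\langle Z_0,Z_1\rangle=\langle Z_0,Z_2\rangle$ almost surely. Suppose that the support of $Z$ contains two distinct points $z$ and $z'$. Both have norm $r$, so $\langle z,z\rangle>\langle z,z'\rangle$. With positive probability, $Z_0$ and $Z_1$ are close to $z$ while $Z_2$ is close to $z'$, which is a contradiction. Hence $Z$ is almost surely constant. ∎
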